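\documentclass[10pt]{amsart}
\usepackage{amssymb,amsmath}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\def\E{\mathbb{E}}
\def\Prob{\mathbb{P}}
\def\one{\mathbf{1}}
\def\cone{\mathcal{C}}
\def\rc{\mathrm{c}}
\def\rn{\mathrm{n}}
\def\hW{\widehat W}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}

\title{On Busy Periods of Critical Generalized Jackson Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study open networks of single-server queues with one renewal input, general service times and Markovian routing, in which no station is overloaded and at least one has load exactly one. We assume $2+\epsilon$ moments, a mild non-degeneracy condition, and that the network is able to empty. The busy period $B$ of the whole network is shown to be governed by an exponent $\delta\ge1$ that depends only on the routing and on first and second moments. If $\delta<2$ then $\Prob(B>t)\sim\kappa t^{\delta/2-1}$, and if $\delta=2$ then $\Prob(B>t)\sim\kappa/\log t$, with $0<\kappa<\infty$. If $\delta>2$ the network empties only finitely often.

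We also evaluate $\delta$ in several cases. For exponential networks it is the number of critical stations, but in general that number does not decide the matter. Two critical stations can stop a network from emptying, while arbitrarily many need not. For a balanced line of $d$ identical stations the transition occurs, as $d\to\infty$, when the arrival variance is $4d$ times the service variance.
\end{abstract}

\maketitle

\section{Introduction}

The generalized Jackson network is the network counterpart of the GI/G/1 queue. It regenerates when a customer arrives to find every station empty, and its busy period is the time from such an arrival until every station is empty again. This paper determines when the busy period of a critically loaded network is almost surely finite, and finds its exact tail asymptotics whenever it is.

There are $J$ single-server FCFS stations with unlimited waiting room. Customers arrive in a renewal stream with generic inter-arrival time $U$ and join station $k$ with probability $P_{0k}$. Service times at station $j$ are i.i.d.\ copies of $V_j$. After service at $j$ a customer moves to $k$ with probability $P_{jk}$ or leaves, and $P=(P_{jk})_{j,k\ge1}$ has spectral radius less than one. All times are strictly positive, and all times and routing decisions are independent. We put $\lambda=1/\E U$ and $\mu_j=1/\E V_j$, and write $c_a^2$ and $c_j^2$ for the squared coefficients of variation of $U$ and $V_j$. Let $Q(t)$ be the right-continuous vector of queue lengths. A customer enters the empty network at time $0$, and
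\[
B:=\inf\{t>0:Q(t)=0\}.
\]

Let $T_i$ be the total service time that one customer requires at station $i$, taken independent of $U$. The load of station $i$ is $\rho_i=\lambda\E T_i$. Our subject is the \emph{critical} case: for some $d\ge1$,
\begin{equation}\label{critical}
\rho_1=\dots=\rho_d=1,\qquad 0<\rho_i<1\quad\text{for }i>d.
\end{equation}
Throughout the paper we assume \eqref{critical} and the following.
\begin{itemize}
\item[(A1)] $U,V_1,\dots,V_J$ have finite moments of some order $p\in(2,3)$.
\item[(A2)] $U$ is not constant, or none of $V_1,\dots,V_d$ is constant.
\item[(A3)] $\Prob(T_1+\dots+T_J<U)>0$.
\end{itemize}
Condition (A3) is equivalent to $\Prob(B<\infty)>0$, because the last customer to arrive in a finite busy period leaves before the next one comes. Both (A2) and (A3) hold if $U$ is unbounded.

For one station, Nazarathy and Palmowski \cite{NP} proved that $\Prob(B>t)\sim\kappa t^{-1/2}$ under finite second moments, extending the M/G/1 result of Zwart \cite{Zwart}. Their proof rests on the fluctuation theory of one-dimensional random walks. For networks, Foss, Miyazawa and Yuan \cite{FMY} studied the busy period in the stable heavy-tailed case. In the critical case, Popov \cite{Popov} recently showed that a network with Poisson arrivals and exponential services is recurrent if and only if $d\le2$. That proof uses the product-form invariant measure, which general distributions do not have.

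The closest results without product form are two-dimensional. Varadhan and Williams \cite{VW} found the exponent that governs reflected Brownian motion in a wedge. Passage times of zero-drift walks in the quadrant were studied in \cite{AIM} and \cite{CMW}; the latter paper gives tails up to a factor $t^{o(1)}$ and leaves the borderline case open. Recurrence of two-dimensional Lindley processes is treated in \cite{PW}. In higher dimensions, Kwon and Williams \cite{KW} obtained an exponent for reflected Brownian motion in smooth cones from an eigenvalue problem, and \cite{BS} gives sufficient conditions for hitting or avoiding the corner of an orthant.

Our main result, Theorem~\ref{thm:main}, covers any number of critical and subcritical stations and includes the borderline case. It needs neither densities nor a non-singular limiting covariance. It says that the network returns to the empty state in the way a random walk of dimension $\delta$ returns to the origin, where $\delta$ need not be an integer. We characterize $\delta$ in general and compute it for exponential networks, for two critical stations with non-singular covariance, and asymptotically for long lines. For example, let a Poisson stream feed a deterministic server followed by an exponential one, both critical. Then $\Prob(B>t)\sim\kappa t^{-1/4}$. If the two servers are interchanged, then $\Prob(B>t)\sim\kappa'/\log t$.

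The proof constructs one self-similar solution of the backward equation of the Brownian workload process and obtains all test functions from it by integrating in time. We evaluate these functions along the network and show that the errors are summable over a busy period. Correcting a Brownian harmonic function by summable errors is an idea of Denisov and Wachtel \cite{DW}, and our use of Lyapunov functions follows \cite{AIM}.

In Section~\ref{sec:busy} we prove the main theorem and work out special cases. In Section~\ref{sec:lines} we locate the transition for long lines.

\section{Busy Period}\label{sec:busy}

Let $m_{ij}$ be the mean total service time at station $i$ of a customer who is about to start service at $j$. With $R:=I-P^\top$ we have $m_{ij}=(R^{-1})_{ij}/\mu_i$. Define
\[
A:=(m_{ij})_{i\le d,\,j\le J},\qquad M:=(m_{ij})_{i,j\le d},\qquad \cone:=M\mathbb R_+^d\subset\mathbb R_+^d,
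\]
and let $\xi$ be a driftless Brownian motion with covariance matrix
\[
\Gamma:=\lambda\Cov(T_1-U,\dots,T_d-U).
\]
The Brownian workload process started at $w\in\cone$ is $W=w+\xi+Y$, where $Y$ is the least non-negative non-decreasing process that keeps $W$ in $\cone$. Its law $\Prob_w$ depends only on the routing and on the first two moments of $U,V_1,\dots,V_d$.

Vectors are ordered coordinatewise, ``decreasing'' is meant in the weak sense, $|\cdot|$ is the maximum norm, and $\one=(1,\dots,1)^\top$. We write $f\asymp g$ if $f/g$ is bounded away from $0$ and $\infty$. The letters $c,C$ denote positive constants that depend only on the network.

\begin{theorem}\label{thm:main}
Assume \eqref{critical} and {\rm(A1)--(A3)}. There is $\delta\ge1$ such that
\begin{equation}\label{ball}
\Prob_0(|W(1)|\le\varepsilon)\asymp\varepsilon^\delta,\qquad 0<\varepsilon\le1,
\end{equation}
and the following hold, with $\kappa\in(0,\infty)$.
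\begin{itemize}
\item[(i)] If $\delta<2$, then $\Prob(B>t)\sim\kappa\,t^{\delta/2-1}$ as $t\to\infty$.
\item[(ii)] If $\delta=2$, then $\Prob(B>t)\sim\kappa/\log t$ as $t\to\infty$.
\item[(iii)] If $\delta>2$, then $\Prob(B=\infty)>0$, and almost surely there are only finitely many busy periods.
\end{itemize}
\end{theorem}

We use the following facts about the reflection map; see \cite{HR} and \cite[Sec.~14.2]{Whitt}. Let $R'=I-P'^\top$, where $P'$ is substochastic with spectral radius less than one, and let $f$ be c\`adl\`ag with $f(0)\ge0$. There is a least non-negative non-decreasing $y$ with $f+R'y\ge0$. It is the only such $y$ that starts at zero and whose $i$th coordinate increases only when $(f+R'y)_i=0$. The map $f\mapsto y$ is Lipschitz in the uniform norm on $[0,s]$, uniformly in $s$.

These facts apply to $M^{-1}W$, since $M^{-1}=(I-\widetilde P^\top)\diag(\mu_1,\dots,\mu_d)$, where $\widetilde P$ describes a route observed only at critical stations. Thus $W$ is a Markov process with Brownian scaling. By minimality of $Y$, the path $W$ is increasing in $w$. Since $W\ge0$ and $Y$ is non-decreasing,
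\begin{equation}\label{lower}
W_i(t)\ge\max\Big\{w_i+\xi_i(t),\ \sup_{t'\le t}\big(\xi_i(t)-\xi_i(t')\big)\Big\}.
\end{equation}
In particular, for $\theta\ge0$ and $t\le1$,
\begin{equation}\label{expo}
\E_we^{-\theta|W(t)|}\le\exp\big(-\theta|w|+\tfrac12\theta^2\max_i\Gamma_{ii}\big).
\end{equation}
Splitting a route at its first visit to a critical station shows that $\one=(\lambda\E T_i)_{i\le d}$ lies in $\cone$. By (A2), $\Gamma-c\one\one^\top$ is positive semidefinite for some $c>0$, so $\one$ also lies in the range of $\Gamma$.

The proof of Theorem~\ref{thm:main} uses four lemmas. In them, $|\nabla F|$ denotes the local Lipschitz constant of $F$ in the space variable.

\begin{lemma}\label{lem:H}
There are $\delta\ge1$ satisfying \eqref{ball} and a positive decreasing function $h$ on $\cone$, with $h(0)=1$ and $h(w)\le Ce^{-|w|}$, such that $H(t,w):=t^{-\delta/2}h(w/\sqrt t)$ satisfies
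\begin{gather}
\E_wH(t,W(s))=H(t+s,w),\label{mean}\\
\int_1^\infty t^\gamma|\nabla H(t,w)|\,dt\le C_\gamma(1+|w|)^{1-\delta+2\gamma}\quad\text{if $\gamma=0$ or $0<2\gamma<\delta-1$}.\label{grad}
\end{gather}
Moreover, $\delta=1$ if and only if $\Gamma$ has rank one.
\end{lemma}

\begin{proof}
Suppose first that $\Gamma$ has rank one, so that $\Gamma=\sigma^2\one\one^\top$ and $\xi=\xi_1\one$. Let $Z$ be the one-dimensional reflection of $|w|+\xi_1$. Minimality gives $W\le Z\one$, and \eqref{lower} gives $|W|\ge Z$. Hence $|W|=Z$, and all claims hold with $\delta=1$ and $h(w)=\exp(-|w|^2/2\sigma^2)$.

Now let the rank be at least two. For $0<\varepsilon\le1$ put
\[
K_\varepsilon f(w):=\E_wf\big(W(1-\varepsilon^2)/\varepsilon\big),\qquad K:=K_{1/2}.
\]
By scaling, $K_\varepsilon K_{\varepsilon'}=K_{\varepsilon\varepsilon'}$, and \eqref{mean} is equivalent to $K_\varepsilon h=\varepsilon^\delta h$ for all $\varepsilon$.

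We compare starting points by a change of measure, in the spirit of \cite{ATW}. Fix $\theta\ge0$ and $s=3/4$. On $[0,s]$ the input $w+\xi(t)+\theta(1-t/s)\one$ exceeds $w+\xi(t)$ by an element of $\cone$, so its regulator is no larger. The two inputs agree at time $s$. By the Cameron--Martin formula, for bounded decreasing $f\ge0$,
\begin{equation}\label{CM}
Kf(w)\le\E_{w+\theta\one}\big[f(2W(s))\Lambda_\theta\big],\qquad
\Lambda_\theta:=\exp\Big(-\frac\theta s z^\top\xi(s)-\frac{\theta^2}{2s}z^\top\one\Big),
\end{equation}
where $\Gamma z=\one$. If $\theta=|w-w'|\le1$, then $w,w'\le w+\theta\one$ and $\E(\Lambda_\theta-1)^2\le C\theta^2$. Since $K$ preserves decreasing functions, Cauchy--Schwarz gives
\begin{equation}\label{lip}
Kf(w)-Kf(w')\le C|w-w'|\,\big(K(f^2)(w)\big)^{1/2}.
\end{equation}
If also $f\le1$, then \eqref{CM} at the origin with $\theta=1$ and H\"older's inequality give
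\begin{equation}\label{harnack}
Kf(w)\ge c\,(Kf(0))^{3/2}\quad\text{for }|w|\le1.
\end{equation}

Let $\mathcal K$ be the set of continuous decreasing $f$ on $\cone$ with $f(0)=1$ and
\[
c_*1_{\{|w|\le1\}}\le f(w)\le C_*e^{-|w|}.
\]
For small $c_*$ and large $C_*$ it is non-empty, convex and uniformly closed. If $f\in\mathcal K$ then $Kf(0)\ge cc_*$; put $\tilde f=Kf/Kf(0)$. By \eqref{harnack}, $\tilde f\ge c\sqrt{c_*}\ge c_*$ on the unit ball, once $c_*$ is small enough. By \eqref{expo},
\[
\tilde f(w)\le\min\{1,\,CC_*c_*^{-1}e^{-2|w|}\}\le(CC_*/c_*)^{1/2}e^{-|w|}\le C_*e^{-|w|},
\]
once $C_*$ is large enough. So $f\mapsto\tilde f$ maps $\mathcal K$ continuously into itself. Its range is relatively compact by \eqref{lip}. Schauder's theorem yields $h_0\in\mathcal K$ and $\delta\ge0$ with $Kh_0=2^{-\delta}h_0$.

The function $\varepsilon^{-\delta}K_\varepsilon h_0$ is unchanged when $\varepsilon$ is halved. Therefore
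\[
h:=\mathrm{const}\cdot\int_{1/2}^1\varepsilon^{-\delta}K_\varepsilon h_0\,\frac{d\varepsilon}\varepsilon,
\]
normalized by $h(0)=1$, satisfies $K_\varepsilon h=\varepsilon^\delta h$ for every $\varepsilon$. It is decreasing, and it is positive by \eqref{CM}. By \eqref{expo} and \eqref{lip}, $h(w)+|\nabla h(w)|\le Ce^{-|w|}$.

Write $\varphi(\varepsilon)$ for the probability in \eqref{ball}. By \eqref{mean}, $\E_0h(W(1)/\varepsilon)=\varepsilon^\delta(1+\varepsilon^2)^{-\delta/2}$. Hence $\varphi(\varepsilon)\le\varepsilon^\delta/h(\one)$ for all $\varepsilon>0$. For $\varepsilon\le1$ we also get
\[
2^{-\delta/2}\varepsilon^\delta\le\varphi(k\varepsilon)+C\varepsilon^\delta\sum_{j\ge k}e^{-j}(j+1)^\delta .
\]
Fixing a large $k$ proves \eqref{ball}.

Finally, two coordinates of $\xi$ form a non-degenerate planar Brownian motion. By \eqref{lower} and time reversal, $\varphi(\varepsilon)$ is at most the probability that a standard planar Brownian motion, started at a fixed point of a wedge of angle less than $\pi$, stays in the wedge for time $\varepsilon^{-2}$. The exit time has a finite moment of some order greater than $1/2$ \cite{Spitzer}. Thus $\delta>1$, and \eqref{grad} follows by integrating $|\nabla H(t,w)|\le Ct^{-(\delta+1)/2}e^{-|w|/\sqrt t}$.
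\end{proof}

The network is a strong Markov process $X(t)$ with states $x=(q,v)$. Here $q$ is the vector of queue lengths, $v_0$ is the residual inter-arrival time, and $v_j$ is the residual service time at $j$, equal to zero if $q_j=0$. Subscripts $\rc$ and $\rn$ select the critical and non-critical coordinates. Define
\[
w(x):=Mq_\rc,\qquad b(x):=\sum_{j>d}q_j+\sum_{j=0}^Jv_j,\qquad r(x):=1+|w(x)|+b(x),
\]
and $\hW(t):=w(X(t))$. We write $w,b,r$ when $x$ is understood. The next lemma is a version of the classical network approximations \cite{CM,Horvath} that is uniform in the initial state.

\begin{lemma}\label{lem:couple}
Let $s\ge1$ and $b(x)\le s^{2/3}$. The network started at $x$ and the process $W$ started at $w(x)$ can be coupled so that, for some random variable $\Delta$,
\[
\sup_{t\le s}|\hW(t)-W(t)|\le Cb(x)+\Delta,\qquad b(X(s))\le\Delta,\qquad \E\Delta\le Cs^{1/p}.
\]
\end{lemma}

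\begin{proof}
Treat the arrival stream as a node $0$ that is never idle, with $\mu_0=a_0=\lambda$ and $e_0=0$. For $j\ge1$ let $a_j=\rho_j\mu_j$ and let $e_j$ be the $j$th unit vector. Put $P_j=(P_{j1},\dots,P_{jJ})^\top$. The traffic equation is $Ra=\lambda P_0$.

Let $V_{j,i}$ be the length of the $i$th service begun at node $j$ after time $0$. Let $\phi_{j,i}=e_k$ if it sends a customer to $k$, and $\phi_{j,i}=0$ if the customer leaves. For each $j$ the vectors
\[
\zeta_{j,i}:=\phi_{j,i}-e_j-\mu_jV_{j,i}(P_j-e_j)
\]
are i.i.d.\ and centred. Let $S_j(n)$ be their partial sums. Let $n_j(t)$ be the number of these services completed by time $t$, and $I_j(t)$ the cumulative idle time. Counting customers gives
\begin{equation}\label{net}
Q(t)=q+N(t)+RD(t),\qquad D_j(t):=\mu_jI_j(t)-(\mu_j-a_j)t,
\end{equation}
where $N(t)=\sum_jS_j(n_j(t))+N'(t)+N''(t)$. The term $N'$ comes from the services in progress at time $0$. It is bounded by $C(1+b)$ and is constant after time $b$. The term $N''$ comes from later services that are in progress at time $t$.

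Let $\bar n_j$ be the first $n$ with $V_{j,1}+\dots+V_{j,n}>s$, and put
\begin{gather*}
V^*:=1+\max_j\max_{i\le\bar n_j}V_{j,i},\\
\Theta:=V^*+\sum_j\max_{n\le\bar n_j}\Big(|S_j(n)|+\Big|\sum_{i\le n}(1-\mu_jV_{j,i})\Big|\Big).
\end{gather*}
Since $\E\bar n_j\le Cs$, Wald's identities and Doob's inequality give $\E(V^*)^p\le Cs$ and $\E\Theta^2\le Cs$. On $[0,s]$ we have $|N''|\le CV^*$ and $|N|\le C(b+\Theta)$.

The first $n$ partial sums of i.i.d.\ centred vectors with finite $p$th moment can be coupled with a Brownian motion of the same covariance so that the maximal error has mean $O(n^{1/p})$ \cite{Einmahl,GZ}. Couple each $S_j$ in this way, up to index $\lceil2\mu_js\rceil$, with independent Brownian motions $\beta_j$. Put $\xi(t)=A\sum_j\beta_j(a_jt)$.

This process has covariance $\Gamma$. Indeed, the sum of the $\zeta$'s along one customer's route, including node $0$, is $R(\mu_iT_i)_{i\le J}-\lambda UP_0$, and $A$ maps this vector to $(T_i-U)_{i\le d}$. The summands are martingale differences, and on average $a_j/\lambda$ of them belong to node $j$. Thus
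\begin{equation}\label{cov}
\Gamma=A\Big(\sum_{j=0}^Ja_j\Cov\zeta_{j,1}\Big)A^\top .
\end{equation}

Next consider the fluid solution $(\bar Q,\bar D)$ of the reflection problem \eqref{net} with $N=0$. If $q_\rn=0$ it is constant. Otherwise let $k=R_{\rn\rn}^{-1}q_\rn\ge0$ and $t_0=\max_{j>d}k_j/(\mu_j-a_j)$. The choice $D_\rc=0$, $D_\rn(t)=-k\min(t/t_0,1)$ has non-decreasing idle times and non-negative queues, because $R_{\rc\rn}\le0$. By minimality, $\bar D_\rc=0$ and $\bar D_\rn(t)\le-k\min(t/t_0,1)$. Also $k+\bar D_\rn=R_{\rn\rn}^{-1}\bar Q_\rn\ge0$. Hence
\begin{equation}\label{fluid}
|\bar Q(t)-q|\le C|q_\rn|\ \text{ for all }t,\qquad \bar Q_\rn(t)=0\ \text{ for }t\ge C|q_\rn|.
\end{equation}
The Lipschitz property now bounds $Q-q$, and \eqref{net} then bounds $D$. Since $\mu_j(t-I_j(t))=a_jt-D_j(t)$, we obtain, for $t\le s$,
\begin{equation}\label{crude}
|Q(t)-q|+\max_j|n_j(t)-a_jt|\le C(b+\Theta).
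\end{equation}

Suppose that $s$ is large and $\Theta\le s^{2/3}$. By \eqref{crude} we can choose $\ell=Cs^{2/3}$ that exceeds, for every $t\le s$, both $\max_j|n_j(t)-a_jt|$ and the draining time in \eqref{fluid} for a fluid started at $Q(t)$. Let $\Delta_0$ be the sum of $V^*$, the maximal coupling errors, and the moduli of continuity of the $\beta_j$ on $[0,2\mu_js]$ at scale $\ell$. Then
\[
\E\Delta_0\le C\big(s^{1/p}+s^{1/3}\sqrt{\log s}\big)\le Cs^{1/p},\qquad
\sup_{t\le s}\Big|N(t)-N'(t)-\sum_j\beta_j(a_jt)\Big|\le C\Delta_0 .
\]
Compare $Q$ on $[(t-\ell)^+,t]$ with the fluid started from its value at the left endpoint. This gives $|Q_\rn(t)|\le C(b+\Delta_0)$ for $t\le s$. At $t=s$ the term $b$ is absent, because $s-\ell>b$ and so $N'$ is constant on the interval. The residual times at $s$ are at most $V^*$. Hence $b(X(s))\le C\Delta_0$. Multiplying \eqref{net} by $A$ gives
\[
\hW(t)=w+AN(t)+A_\rn\big(q_\rn-Q_\rn(t)\big)+I_\rc(t),
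\]
where $A_\rn$ consists of the non-critical columns of $A$. As $I_i$ increases only when $Q_i=0$, the process $\hW$ is the reflection in $\cone$ of an input within $C(b+\Delta_0)$ of $w+\xi$. So we may take $\Delta=C\Delta_0$ in this case.

If $\Theta>s^{2/3}$, or if $s$ is bounded, then $b\le C\Theta$. By \eqref{crude} we may then take $\Delta=C(\Theta+\sup_{t\le s}|\xi(t)|)$. By Cauchy--Schwarz, the event $\Theta>s^{2/3}$ contributes at most $Cs^{1/2}s^{-1/6}\le Cs^{1/p}$ to $\E\Delta$.
\end{proof}

We now observe the network at a sequence of state-dependent times. Put
\[
\eta:=\tfrac14\big(1-\tfrac2p\big)\in\big(0,\tfrac1{12}\big),\qquad
\chi:=\begin{cases}2-\delta,&\delta<2,\\ \eta,&\delta\ge2,\end{cases}
\]
so that $0<\chi\le1$, and define
\[
s(x):=r^{2-\eta},\qquad u(x):=b\,r^{\chi-1},\qquad \bar u(x):=u(x)+r^{\chi-4\eta}.
\]
Lemma~\ref{lem:couple} applies with $s=s(x)$ and gives $\E\Delta\le Cr^{1-4\eta}$. For a non-empty initial state, $B$ still denotes the first emptying time. Let $\tau_0=0$ and $\tau_{m+1}=\min\{\tau_m+s(X(\tau_m)),B\}$. Put $X_m=X(\tau_m)$ if $\tau_m<B$, and otherwise let $X_m$ be an absorbing state $\partial$, with $w(\partial)=0$ and $u(\partial)=\bar u(\partial)=0$.

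Call $x$ \emph{good} if $r\ge4$ and $b\le c_0r$. Here $c_0\le1/4$ is so small that the term $Cb$ in Lemma~\ref{lem:couple} is then at most $r/8$. Good states have $|w|\ge r/2$. All other states have $\bar u(x)\ge cr^\chi$.

\begin{lemma}\label{lem:step}
Let $x$ be non-empty, $s=s(x)$, and $|\nabla F(y)|\le(1+|y|)^{\chi-1}$ on $\cone$. Then
\begin{gather}
\big|\E_xF(\hW(\tau_1))-\E_wF(W(s))\big|+r^\chi\,\Prob_x(B\le s)\le C\bar u(x),\label{stepa}\\
\E_xu(X_1)\le\tfrac12u(x)+Cr^{\chi-4\eta}.\label{stepb}
\end{gather}
\end{lemma}

\begin{proof}
For $y,y'\in\cone$ we have $|ty+(1-t)y'|\ge\min(t,1-t)\max(|y|,|y'|)$. Integration along the segment gives $|F(y)-F(y')|\le C|y-y'|^\chi$. If $|y|\ge r/4$, it also gives $|F(y)-F(y')|\le Cr^{\chi-1}|y-y'|$. Use the coupling of Lemma~\ref{lem:couple} and put $\Omega=\sup_{t\le s}|W(t)-w|\le C\sup_{t\le s}|\xi(t)|$. Then
\begin{equation}\label{dist}
|\hW(\tau_1)-W(s)|\le Cb+\Delta+2\Omega,\qquad u(X_1)\le\Delta^\chi .
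\end{equation}

If $x$ is not good, Jensen's inequality bounds the left side of \eqref{stepa} by $Cr^\chi\le C\bar u(x)$, and that of \eqref{stepb} by $Cr^{\chi(1-4\eta)}$. The last quantity is at most $u(x)/2$ for large $r$, and at most $Cr^{\chi-4\eta}$ for bounded $r$.

If $x$ is good, let $E=\{\Delta\le r/8,\ \Omega\le r/8\}$. Markov's inequality and the Gaussian tail of $\Omega$ give $\Prob(E^c)\le Cr^{-4\eta}$ and $\E[\Omega;E^c]\le Cr^{1-4\eta}$. On $E$ we have $|\hW|\ge r/4$ throughout $[0,s]$. Hence on $E$ we have $B>s$,
\[
|F(\hW(s))-F(W(s))|\le Cr^{\chi-1}(b+\Delta),\qquad u(X_1)\le Cr^{\chi-1}\Delta .
\]
On $E^c$ use \eqref{dist} and the inequality $y^\chi\le r^\chi+r^{\chi-1}y$ for $y\ge0$. Taking expectations proves both claims.
\end{proof}

If $\delta>2$, fix $\gamma>0$ with $-\eta\le2+2\gamma-\delta<0$. Define
\[
\Phi(w):=\begin{cases}\int_1^\infty t^{-\eta/2}\big(H(t,0)-H(t,w)\big)\,dt,&\delta\le2,\\[3pt]
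\int_1^\infty t^{\gamma}H(t,w)\,dt,&\delta>2.\end{cases}
\]
This function is finite and non-negative, and $|\nabla\Phi(w)|\le C(1+|w|)^{\chi-1}$ by \eqref{grad}.

\begin{lemma}\label{lem:lyap}
There are $C_1$ and $r_0$ such that $L(x):=\Phi(w(x))+C_1u(x)$ satisfies, for all non-empty $x$,
\[
\E_xL(X_1)\le L(x)-\bar u(x)+C1_{\{r(x)<r_0\}}.
\]
\end{lemma}

\begin{proof}
Let $k(t)=-t^{-\eta/2}$ if $\delta\le2$ and $k(t)=t^\gamma$ if $\delta>2$. In both cases $k$ is increasing. By \eqref{mean} and a shift of the integration variable, with $s=s(x)$,
\[
\E_w\Phi(W(s))-\Phi(w)=-\int_1^{1+s}k(t)H(t,w)\,dt-\int_{1+s}^\infty\big(k(t)-k(t-s)\big)H(t,w)\,dt .
\]
Let $x$ be good. The first integral decays faster than any power of $r$, because $H(t,w)\le C\exp(-cr^{\eta/2})$ on its range. On $[2r^2,3r^2]$ we have $H(t,w)\ge cr^{-\delta}$. So the second integral is at least $cr^{2-\delta-2\eta}$ if $\delta\le2$, and at least $cr^{2+2\gamma-\delta-\eta}$ if $\delta>2$. Both bounds are at least $cr^{\chi-3\eta}$.

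If $x$ is not good, the left side is at most $Cr^\chi\le C\bar u(x)$, by H\"older continuity of $\Phi$. For every $x$ it is therefore at most $-cr^{\chi-3\eta}+C\bar u(x)$. Lemma~\ref{lem:step} now gives
\[
\E_xL(X_1)-L(x)\le-cr^{\chi-3\eta}+(C-C_1/2)\,u(x)+C(1+C_1)\,r^{\chi-4\eta}.
\]
Choose $C_1$ large and then $r_0$ large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Start the network with an arrival at time $0$ and let it run through successive busy periods. Condition on $X(0)$ and apply Lemma~\ref{lem:couple} with $s=t$. As $t\to\infty$,
\begin{equation}\label{typical}
\hW(t)/\sqrt t\Rightarrow W(1),\qquad u(X(t))=O_{\Prob}\big(t^{(\chi-4\eta)/2}\big),
\end{equation}
where $W$ starts at $0$. The limit is almost surely non-zero by \eqref{ball}.

\emph{The case $\delta>2$.} Here $\Phi$ is positive and decreasing, and it tends to $0$ at infinity. By Lemma~\ref{lem:lyap}, $L(X_m)$ is a supermartingale until the chain is absorbed or enters $\{r<r_0\}$. At that moment $L\ge\Phi(r_0\one)>0$. Hence $\Prob_x(B<\infty)\le CL(x)$. By \eqref{typical}, $\Prob(Q(t)=0)\to0$ and $L(X(t))\to0$ in probability. So the probability that the network is empty at some time after $t$ tends to $0$. Since busy periods are i.i.d., this proves (iii).

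\emph{Summability of the errors.} From now on $\delta\le2$. We first show that there is $t_1$ with
\begin{equation}\label{small}
\Prob_x(B\le t_1)\ge c\quad\text{whenever }r(x)<r_0 .
\end{equation}
Attach routes and service times to the customers. By (A3) there is $\varepsilon>0$ such that, with positive probability, a customer's total service time $T$ and the next inter-arrival time $U$ satisfy $T+\varepsilon\le U\le1/\varepsilon$. The total remaining work of the customers present in $x$ has bounded mean, so it is at most a constant $C_2$ with probability at least $1/2$. Suppose this happens and the next $n$ customers are all of the above kind, where $n>C_2/\varepsilon$. A non-empty network completes work at rate at least one, so it empties by time $r_0+n/\varepsilon$. This proves \eqref{small}.

Since $s(x)\ge1$, it follows from \eqref{small} that the mean number of visits of $(X_m)$ to $\{r<r_0\}$ is bounded uniformly in the initial state. Summing the inequality of Lemma~\ref{lem:lyap} gives
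\begin{equation}\label{sum}
\E_x\sum_{m\ge0}\bar u(X_m)\le L(x)+C.
\end{equation}

\emph{The Laplace transform.} For $0<\theta\le1$ and non-empty $x$ put
\[
F_\theta(w):=\int_1^\infty e^{-\theta t}H(t,w)\,dt,\qquad
f_\theta(x):=F_\theta(w)-\E_x\big[e^{-\theta\tau_1}F_\theta(\hW(\tau_1))\big],
\]
and let $f_\theta(\partial)=0$. The function $F_\theta$ is bounded, and either $\tau_m=B$ eventually or $\tau_m\to\infty=B$. Telescoping gives
\begin{equation}\label{tele}
F_\theta(0)\big(1-\E_xe^{-\theta B}\big)=F_\theta(0)-F_\theta(w)+\E_x\sum_{m\ge0}e^{-\theta\tau_m}f_\theta(X_m).
\end{equation}
By \eqref{mean}, and since $\hW(\tau_1)=0$ when $\tau_1<s=s(x)$,
\begin{align*}
f_\theta(x)={}&\int_1^{1+s}e^{-\theta t}H(t,w)\,dt+e^{-\theta s}\Big(\E_wF_\theta(W(s))-\E_xF_\theta(\hW(\tau_1))\Big)\\
&-F_\theta(0)\,\E_x\big[e^{-\theta\tau_1}-e^{-\theta s}\big].
\end{align*}
The first term is at most $\int_1^{1+s}t^{-\delta/2}dt\le Cr^\chi$, and for good $x$ it decays faster than any power of $r$. The second is $O(\bar u(x))$ by \eqref{grad} and \eqref{stepa}. So is the third, by \eqref{stepa} and the bound
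\[
(1-e^{-\theta s})F_\theta(0)\le\int_1^{1+s}t^{-\delta/2}dt\le Cr^\chi .
\]
Thus $|f_\theta(x)|\le C\bar u(x)$, uniformly in $\theta$.

As $\theta\downarrow0$ we have $\theta F_\theta(0)\to0$ and
\[
F_\theta(0)-F_\theta(w)\uparrow g(w):=\int_1^\infty\big(H(t,0)-H(t,w)\big)\,dt\le C|w|^\chi .
\]
Therefore $f_\theta(x)\to\E_xg(\hW(\tau_1))-g(w)$. By \eqref{sum}, dominated convergence applies in \eqref{tele}, and
\begin{equation}\label{limit}
\begin{gathered}
\lim_{\theta\downarrow0}F_\theta(0)\big(1-\E_xe^{-\theta B}\big)=\kappa(x):=\lim_{m\to\infty}\E_xg(\hW(\tau_m)),\\
|\kappa(x)-g(w)|\le C(1+L(x)).
\end{gathered}
\end{equation}
The expression in \eqref{tele} is at most $Cr(x)^\chi$, which is integrable over the initial state of a busy period. Hence
\begin{equation}\label{laplace}
F_\theta(0)\big(1-\E e^{-\theta B}\big)\to\kappa_0:=\E\kappa(X(0))\in[0,\infty).
\end{equation}

\emph{Positivity of $\kappa_0$.} We have $h(w/\sqrt t)\le1/2$ for $t\le c|w|^2$. So for large $|w|$ we get $g(w)\ge c|w|^{2-\delta}$ if $\delta<2$, and $g(w)\ge c\log|w|$ if $\delta=2$. Also $\Phi\le n+n^{-\eta/2}g$ for every $n\ge1$, so $\Phi=o(g)$ at infinity. By \eqref{typical}, $(1+L(X(t)))/g(\hW(t))\to0$ in probability. If $\mathcal A$ is the set of non-empty states with $\kappa(x)>0$, then \eqref{limit} gives $\Prob(X(t)\in\mathcal A)\to1$.

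The Markov property and Fatou's lemma give $\kappa_0\ge\E[\kappa(X(t));B>t]$ for every $t$. If $\kappa_0=0$, then $\Prob(X(t)\in\mathcal A,B>t)=0$ for every $t$. Decomposing at the start of the current busy period then gives $\Prob(X(t)\in\mathcal A)=0$ for every $t$, a contradiction.

\emph{Conclusion.} As $\theta\downarrow0$, $F_\theta(0)$ is asymptotic to $\theta^{\delta/2-1}\int_0^\infty e^{-t}t^{-\delta/2}dt$ if $\delta<2$, and to $\log(1/\theta)$ if $\delta=2$. Moreover $1-\E e^{-\theta B}=\theta\int_0^\infty e^{-\theta t}\Prob(B>t)\,dt$. Karamata's Tauberian theorem for monotone densities \cite[Sec.~XIII.5]{Feller} turns \eqref{laplace} into (i), with $\kappa=\kappa_0\sin(\pi\delta/2)/\pi$, and into (ii), with $\kappa=\kappa_0$.
\end{proof}

With one critical station, Lemma~\ref{lem:H} gives $\delta=1$. So the $t^{-1/2}$ law of \cite{NP} persists, under (A1)--(A3), whatever stable network surrounds that station. The next theorem treats further cases.

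\begin{theorem}\label{thm:cases}
Under the assumptions of Theorem~\ref{thm:main} the following hold.
\begin{itemize}
\item[(a)] If $c_a=c_1=\dots=c_d=1$, then $\delta=d$.
\item[(b)] Let $d=2$ and let $\Gamma$ be non-singular. Let $\varrho$ and $\varrho'$ be the correlation coefficients of the covariance matrices $\Gamma$ and $M^{-1}\Gamma M^{-\top}$. Then
\[
\delta=1+\frac{\arccos\varrho}{\arccos(-\varrho')}.
\]
In particular, $B<\infty$ almost surely if and only if $\varrho+\varrho'\ge0$.
\item[(c)] Speeding up some, but not all, of the critical stations does not increase $\delta$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) The matrix $\Gamma$ does not involve the non-critical service times, so we may assume $c_j=1$ for all $j$. Then $\Cov\zeta_{j,1}=\diag(P_j)-P_je_j^\top-e_jP_j^\top+e_je_j^\top$. By the traffic equation, the sum in \eqref{cov} is $R\diag(a)+\diag(a)R^\top$. Hence $\Gamma=M+M^\top$, and $M^{-1}W$ has reflection matrix $M^{-1}$ and covariance $M^{-1}+M^{-\top}$. This is the skew-symmetry condition, under which Lebesgue measure is invariant for the driftless process \cite{Williams}. By \eqref{mean}, $\int_\cone H(t,w)\,dw=t^{(d-\delta)/2}\int_\cone h$ is constant in $t$. Thus $\delta=d$.

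(b) Here $\delta>1$. For $w\ne0$ let $G(w)$ be the integral over $t\in(0,\infty)$ of
\[
H(t,0)-H(t,w),\qquad H(t,\one)-H(t,w),\qquad\text{or}\qquad H(t,w),
\]
according as $\delta<2$, $\delta=2$ or $\delta>2$. By scaling, $G(w)\asymp|w|^{2-\delta}$ if $\delta\ne2$. By Frullani's formula, $G(w)=2\log|w|+O(1)$ if $\delta=2$.

Start $W$ at $\one$ and let $\tau$ be its exit time from $\{1/n<|w|<n\}$. By \eqref{lower}, $\E\tau<\infty$. On the closure of this set $H$ is bounded, and it tends to $0$ uniformly as $t\to0$ or $t\to\infty$. Optional stopping in \eqref{mean} gives $\E[H(t-\tau,W(\tau));\tau<t]=H(t,\one)$. Integrating over $t\le t'$ and letting $t'\to\infty$ gives $\E G(W(\tau))=G(\one)$. In all three cases it follows that, as $n\to\infty$,
\begin{equation}\label{odds}
\Prob(|W(\tau)|=n)\big/\Prob(|W(\tau)|=1/n)\asymp n^{\delta-2}.
\end{equation}

Now change coordinates linearly so that $\xi$ is standard. The cone becomes a wedge of angle $\psi=\arccos(-\varrho')$, and the angle between the two reflection directions is $\pi-\arccos\varrho$. Let $\theta_1,\theta_2$ be the angles from the inward normals to these directions, counted positive towards the vertex. The normals make the angle $\pi-\psi$, and $\det M>0$, so $\theta_1+\theta_2=\psi-\arccos\varrho$. Put $\alpha=(\theta_1+\theta_2)/\psi$.

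In polar coordinates $(y,\vartheta)$, the function of Varadhan and Williams \cite{VW} is $y^\alpha\cos(\alpha\vartheta-\theta_1)\asymp y^\alpha$ if $\alpha\neq0$, and $\log y+\vartheta\tan\theta_1$ if $\alpha=0$. It is harmonic and has zero derivative in the reflection directions. By It\^o's formula and optional stopping, the ratio in \eqref{odds} is of order $n^{-\alpha}$. Thus $\delta=2-\alpha$, as claimed.

(c) Let $\mathcal I$ be the set of stations that stay critical. Splitting routes at their first visit to $\mathcal I$ shows that the projection of $\cone$ on the coordinates in $\mathcal I$ lies in the new cone. By minimality, the new Brownian workload is at most $(W_i)_{i\in\mathcal I}$. Now use \eqref{ball}.
\end{proof}

Part (a) recovers the classification of \cite{Popov}. It adds the exact tails: $\kappa t^{-1/2}$ for one critical station and $\kappa/\log t$ for two.

For two critical stations in series, with at least two of $c_a,c_1,c_2$ positive,
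\[
\varrho=\frac{c_a^2}{\sqrt{(c_a^2+c_1^2)(c_a^2+c_2^2)}},\qquad
-\varrho'=\frac{c_1^2}{\sqrt{(c_a^2+c_1^2)(c_1^2+c_2^2)}}.
\]
So this line empties infinitely often if and only if $c_a\ge c_1$, whatever the value of $c_2$. The choices $(c_a,c_1,c_2)=(1,0,1)$ and $(1,1,0)$ give $\delta=3/2$ and $\delta=2$, which is the example in the introduction. By (c), a single pair of critical stations that fails the test in (b) forces $\Prob(B=\infty)>0$ in a network of any size.

\section{Long Lines}\label{sec:lines}

We now show that variable arrivals can keep arbitrarily many critical stations emptying together, and we find how much variability is needed.

For $\gamma\ge0$ let $\nu(\gamma)$ be the principal Dirichlet eigenvalue of the operator $f\mapsto-f''+xf'$ on $(\gamma,\infty)$ with Gaussian weight. For a standard Brownian motion $\beta$ it is classical \cite{Uchiyama} that
\begin{equation}\label{root}
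\Prob\big(\beta(s)+1\ge\gamma\sqrt s\text{ for all }s\le t\big)=t^{-\nu(\gamma)/2+o(1)},\qquad t\to\infty.
\end{equation}
The function $\nu$ is continuous and strictly increasing. The eigenfunctions $x$ and $x^2-1$ give $\nu(0)=1$ and $\nu(1)=2$.

\begin{theorem}\label{thm:lines}
For each $d$ consider $d$ critical stations in series that satisfy {\rm(A1)--(A3)}, with $c_a>0$ and $c_1=\dots=c_d=c_s$. The distributions may depend on $d$. Suppose that
\[
4d\,c_s^2/c_a^2\to\gamma^2\quad\text{as }d\to\infty,\qquad 0\le\gamma<\infty.
\]
Then $\delta\to\nu(\gamma)$. In particular, for all large $d$, the busy period is almost surely finite with a power tail if $\gamma<1$, and is infinite with positive probability if $\gamma>1$.
\end{theorem}

\begin{proof}
Here $\cone=\{0\le w_1\le\dots\le w_d\}$. Multiplying $\Gamma$ by a constant does not change $\delta$. So we may take $\xi_i=\beta_0+\sigma\beta_i$, with $\sigma=c_s/c_a$ and independent standard Brownian motions $\beta_i$. When the process starts at $0$,
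\[
W_i(t)=\sup_{s\le t}\big(W_{i-1}(s)+\xi_i(t)-\xi_i(s)\big),\qquad W_0=0 .
\]
Iterating and reversing time shows that $|W(t)|=W_d(t)$ has the law of
\[
\sup_{s\le t}\big(\ell_d(s)-\beta_0(s)\big),\qquad
\ell_d(s):=\sigma\sup_{0=s_0\le\dots\le s_d=s}\ \sum_{i=1}^d\big(\beta_i(s_i)-\beta_i(s_{i-1})\big).
\]
The second supremum is the last-passage functional of Glynn and Whitt \cite{GW}. At $s=1$ it has the law of the largest eigenvalue of a $d\times d$ GUE matrix \cite{Bar}, so its ratio to $2\sqrt d$ tends to $1$ in probability. Hence $\ell_d(s)\to\gamma\sqrt s$ in probability. The convergence is uniform on compact sets, because $\ell_d-\sigma\beta_d$ is non-decreasing and $\sigma\to0$.

For the upper bound on $\delta$, fix $\gamma'>\gamma$. The path $\ell_d$ is independent of $\beta_0$ and is increasing in the increments of $\beta_1,\dots,\beta_d$. Harris' correlation inequality over dyadic time intervals, together with scaling, gives
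\begin{align*}
\Prob_0(|W(2^n)|\le2)\ge{}&\Prob\big(\beta_0(s)+1\ge\gamma'\sqrt s,\ s\le2^n\big)\,
\Prob\big(\ell_d(s)\le1+\gamma'\sqrt s,\ s\le1\big)\\
&\times\Prob\big(\ell_d(s)\le\gamma'\sqrt s,\ 1\le s\le2\big)^n .
\end{align*}
The last two probabilities tend to $1$ as $d\to\infty$. Let $n\to\infty$ with $d$ fixed, and use \eqref{ball} and \eqref{root}. Then let $d\to\infty$. This gives $\limsup\delta\le\nu(\gamma')$, and we let $\gamma'\downarrow\gamma$.

For the lower bound, let $f(w)=e^{-|w|}$, and fix $\theta>1$ and $\varepsilon<1/\theta$. With $K_\varepsilon$ as in the proof of Lemma~\ref{lem:H}, monotonicity gives $K_\varepsilon f(w)\le k_d:=K_\varepsilon f(0)$. Once $\sigma\le1$, \eqref{expo} gives $K_\varepsilon f(w)\le e^{\theta^2-\theta|w|}$. A weighted geometric mean of these two bounds is
\[
K_\varepsilon f\le e^\theta k_d^{1-1/\theta}f .
\]
Since $\sup h/f$ is positive and finite and $K_\varepsilon h=\varepsilon^\delta h$, it follows that $\varepsilon^\delta\le e^\theta k_d^{1-1/\theta}$. As $d\to\infty$,
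\[
k_d\to\E\exp\Big(-\varepsilon^{-1}\sup_{s\le1-\varepsilon^2}\big(\gamma\sqrt s-\beta_0(s)\big)\Big).
\]
By \eqref{root} and scaling, this limit is at most $\varepsilon^{\nu(\gamma)+o(1)}$ as $\varepsilon\downarrow0$. Hence $\liminf\delta\ge(1-1/\theta)\nu(\gamma)$, and we let $\theta\to\infty$. The last statement follows from Theorem~\ref{thm:main} and $\nu(1)=2$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ATW} M. Arnaudon, A. Thalmaier, and F.-Y. Wang. Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. {\em Bulletin des Sciences Math\'ematiques}, 130:223--233, 2006.

\bibitem{AIM} S. Aspandiiarov, R. Iasnogorodski, and M. Menshikov. Passage-time moments for nonnegative stochastic processes and an application to reflected random walks in a quadrant. {\em Annals of Probability}, 24:932--960, 1996.

\bibitem{Bar} Yu. Baryshnikov. GUEs and queues. {\em Probability Theory and Related Fields}, 119:256--274, 2001.

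\bibitem{BS} C. Bruggeman and A. Sarantsev. Multiple collisions in systems of competing Brownian particles. {\em Bernoulli}, 24:156--201, 2018.

\bibitem{CM} H. Chen and A. Mandelbaum. Stochastic discrete flow networks: diffusion approximations and bottlenecks. {\em Annals of Probability}, 19:1463--1519, 1991.

\bibitem{CMW} C. da Costa, M. Menshikov, and A. Wade. Passage-times for partially-homogeneous reflected random walks on the quadrant. arXiv:2307.07458.

\bibitem{DW} D. Denisov and V. Wachtel. Random walks in cones. {\em Annals of Probability}, 43:992--1044, 2015.

\bibitem{Einmahl} U. Einmahl. A useful estimate in the multidimensional invariance principle. {\em Probability Theory and Related Fields}, 76:81--101, 1987.

\bibitem{Feller} W. Feller. {\em An Introduction to Probability Theory and its Applications. Volume 2}. Second edition, Wiley, 1971.

\bibitem{FMY} S. Foss, M. Miyazawa, and L. Yuan. Heavy-tail asymptotics for the length of a busy period in a Generalised Jackson Network. arXiv:2506.23310.

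\bibitem{GW} P. W. Glynn and W. Whitt. Departures from many queues in series. {\em Annals of Applied Probability}, 1:546--572, 1991.

\bibitem{GZ} F. G\"otze and A. Yu. Zaitsev. Bounds for the rate of strong approximation in the multidimensional invariance principle. {\em Theory of Probability and its Applications}, 53:59--80, 2009.

\bibitem{HR} J. M. Harrison and M. I. Reiman. Reflected Brownian motion on an orthant. {\em Annals of Probability}, 9:302--308, 1981.

\bibitem{Horvath} L. Horv\'ath. Strong approximations of open queueing networks. {\em Mathematics of Operations Research}, 17:487--508, 1992.

\bibitem{KW} Y. Kwon and R. J. Williams. Reflected Brownian motion in a cone with radially homogeneous reflection field. {\em Transactions of the American Mathematical Society}, 327:739--780, 1991.

\bibitem{NP} Y. Nazarathy and Z. Palmowski. On busy periods of the critical GI/G/1 queue and BRAVO. arXiv:2203.15456.

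\bibitem{PW} M. Peign\'e and W. Woess. Recurrence of two-dimensional queueing processes, and random walk exit times from the quadrant. {\em Annals of Applied Probability}, 31, 2021.

\bibitem{Popov} S. Popov. Recurrence and transience of open Jackson networks with balanced nodes. arXiv:2609.31183.

\bibitem{Spitzer} F. Spitzer. Some theorems concerning 2-dimensional Brownian motion. {\em Transactions of the American Mathematical Society}, 87:187--197, 1958.

\bibitem{Uchiyama} K. Uchiyama. Brownian first exit from and sojourn over one sided moving boundary and application. {\em Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 54:75--116, 1980.

\bibitem{VW} S. R. S. Varadhan and R. J. Williams. Brownian motion in a wedge with oblique reflection. {\em Communications on Pure and Applied Mathematics}, 38:405--443, 1985.

\bibitem{Whitt} W. Whitt. {\em Stochastic-Process Limits}. Springer, 2002.

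\bibitem{Williams} R. J. Williams. Reflected Brownian motion with skew symmetric data in a polyhedral domain. {\em Probability Theory and Related Fields}, 75:459--485, 1987.

\bibitem{Zwart} A. P. Zwart. Tail asymptotics for the busy period in the GI/G/1 queue. {\em Mathematics of Operations Research}, 26:485--493, 2001.

\end{thebibliography}

\end{document}
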